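# Symmetric Networks Need High Order to Keep the Stable States of a Binary Threshold Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Pinkas converts a binary threshold network of fan-in $k$ into a symmetric network on the same units, using connections among up to $k+1$ units. We ask whether such high order is needed if we demand only that every stable state remains stable. The dynamics may change, and spurious stable states are allowed.

With unrestricted weights and no hidden units, it is needed. For large $k$ and every $N\ge k^2$, we construct a network with $N$ units and fan-in at most $k$ that never oscillates, such that every symmetric network keeping its stable states has $2^{\Omega(k)}$ connections of order $\Omega(k)$. Conversely, order $k+2$ suffices, without spurious states, for every network that has a stable state. The worst-case order is therefore $\Theta(k)$ when $N\ge k^2$. Without a bound on fan-in, we obtain a lower bound of $\Omega(N/\log N)$ on the order.

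## 1 Introduction

[Pinkas 91] makes an acyclic threshold network symmetric by scaling up the inputs of each unit until the unit ignores its outputs. Scaling cannot in general be continued around a cycle. For recurrent networks, Section 4.3 of that report therefore gives up the dynamics and preserves the stable states. Each unit contributes a logical constraint, and the constraints become an energy function whose order grows with the fan-in. We ask whether this growth is an artifact of the method:

*Is there a fixed order $d$ such that the stable states of every threshold network are also stable in some symmetric network of order $d$ on the same units?*

A positive answer is plausible. The original network has only pairwise connections, and the symmetric one may do anything away from the stable states. Storage results point the same way. Pairwise networks hold only a linear number of random patterns, with a constant that depends on their symmetry [Gardner et al. 89]. Symmetric networks of order three already hold almost quadratically many [Baldi, Venkatesh 87], [Krotov, Hopfield 16].

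We show that the answer is negative, even for networks that never oscillate. When $N\ge k^2$, the order in Pinkas's conversion is optimal up to a constant factor, and the number of connections must be exponential in $k$. For unrestricted fan-in, there are sets of patterns that pairwise asymmetric weights store, but that no symmetric network of order $o(N/\log N)$ on the same units can store.

The later simulations of convergent networks by symmetric ones [Orponen 96], [Šíma et al. 00] add units, and so do not address this question. Work on representing energy functions usually prescribes every energy value [Anthony et al. 16] or the direction of every single-unit change [Kaznatcheev et al. 20]. Here only the changes that lead into a stable state are prescribed. We know of no earlier lower bound in this setting that excludes even order three. Our main outside tool is a theorem of [Sherstov 13], which lets a block of binary units act as one variable of exponentially fine resolution.

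Section 2 states the results. Section 3 gives the upper bound, which is short, and Section 4 gives the lower bound.

## 2 The model

A *threshold network* has $N$ zero/one units, arbitrary real weights, and no self-connections. Units are updated one at a time. In state $x$, an update sets unit $i$ to one if
$$net_i(x)=\sum_{j\ne i}w_{ji}x_j+w_i\ \ge 0,$$
and to zero otherwise. The *fan-in* is the largest number of nonzero weights $w_{ji}$ entering a unit.

**DEFINITION 2.1** A state is *stable* if no update changes it. A network is *convergent* if it has no infinite sequence of state changes, from any state and under any order of updates.

**DEFINITION 2.2** A *symmetric network* is given by a multilinear polynomial $E$ in the zero/one units, its energy [Hopfield 82], [Sejnowski 86]. An update gives a unit the value of lower energy, and the value one in case of a tie. The *connections* are the nonconstant monomials of $E$. The *order* of a connection is its degree, and the order of the network is the degree of $E$.

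**DEFINITION 2.3** A symmetric network *keeps* the stable states of a threshold network $W$ if it has the same units as $W$, and every stable state of $W$ is stable in it. Its other stable states are *spurious*.

We may assume that the kept states are strict local minima of $E$. To arrange this, subtract $\epsilon\sum_i x_i$ for a small $\epsilon>0$. This affects only connections of order one.

**THEOREM 2.1** *Let $W$ have $N$ units, fan-in at most $k$, and at least one stable state. Some symmetric network of order at most $k+2$, with at most $N(N+1)2^{k+1}$ connections, keeps the stable states of $W$ as its global minima and has no spurious states.*

**THEOREM 2.2** *There is a constant $\gamma>0$ such that the following hold for all sufficiently large $k$.*

*(a) For every $N\ge k^2$ there is a convergent threshold network with $N$ units and fan-in at most $k$, such that every symmetric network keeping its stable states has at least $2^{\gamma k}$ connections of order greater than $\gamma k$.*

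*(b) For every $N>k$ the same holds with $\gamma k/\log k$ in place of $\gamma k$.*

Taking $k=N-1$ in (b) gives the bound for unrestricted fan-in.

## 3 Converting without spurious states

Pinkas's energy counts violated constraints, and it may have spurious local minima. We multiply it by a weighted distance to one stable state.

*Proof of Theorem 2.1:* Let $V(x)$ be the number of units that an update of $W$ would change in state $x$. It is a sum of $N$ functions, each of at most $k+1$ units. Fix a stable state $x^*$, and put
$$E(x)=V(x)\Big(1+\sum_{j=1}^N (N+1)^j\,|x_j-x_j^*|\Big).$$
The second factor is affine on zero/one states, which gives the bounds on order and connections.

The energy is zero at stable states of $W$ and positive elsewhere. Two stable states cannot differ in exactly one unit, since there are no self-connections. Hence they are strict local minima.

Let $x$ be any other state, and let $j$ be the largest index with $x_j\ne x_j^*$. Then $E(x)\ge (N+1)^j$. After unit $j$ changes, the energy is at most $N\sum_{i=0}^{j-1}(N+1)^i=(N+1)^j-1$. So $x$ is not stable in the symmetric network. □

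This construction needs one stable state in advance, and it does not preserve basins of attraction.

## 4 Networks that need high order

### 4.1 Key idea

We show that in low order, something like Pinkas's scaling is forced. We then close a cycle, around which scaling is impossible.

The network consists of stored data and a ring of groups of units. Each group reacts to the sign of one affine function, its *field*. The group also holds a number, its *offset*, which is added to the field of the next group. When the field is zero, the group is on the border between two kinds of stable state, and the energy must be nearly indifferent to its offset. This indifference can be passed along the ring.

**EXAMPLE 4.1** Pretend that the data $z_j$ are real and that indifference is exact. Let group $j$ have offset $\eta_j$ and field $a_j=z_j+\eta_{j-1}$. Let $D(z)$ be the change in energy caused by some change in group 3.

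Suppose that $a_1=0$. At no cost we can set $\eta_1=-z_2$, which makes $a_2=0$. We can then set $\eta_2=-z_3$, which makes $a_3=0$. Now we make the change in group 3, restore $\eta_2$, and restore $\eta_1$, still at no cost. So $D$ vanishes where $a_1=0$.

In a long ring, the same argument makes $D$ vanish on many hyperplanes. If its degree is small, it vanishes identically.

In the real network the data have a small spacing $\delta$. The argument will bound the largest energy difference by itself, multiplied by $\delta$ and by a factor independent of $\delta$. For small $\delta$ this is a contradiction.

To prevent oscillation we put two *brakes* in the ring. For any data, at least one of them ignores the rest of the ring. Cycles that are cut by every input are familiar from [Rivest 77].

### 4.2 The construction - details

#### 4.2.1 Parameters

Fix $d\ge1$. We treat two networks together: the *long ring*, with $(m,c)=(1,d+1)$, and the *wide ring*, with $(m,c)=(d+1,1)$. Put
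$$n=4c+1,\qquad \rho=\frac1{12m^3},\qquad R=14m^2,\qquad \delta=(2m)^{-C_0d}.$$
The absolute constant $C_0\ge5$ is chosen at the end. Note that $n\le 9d$ and $\delta\le\rho/2$.

Let $b$ be the least integer with $q=2^b-1\ge 2nd^2$. Let $\ell$ be the least integer with $\ell\ge d$ and $\delta2^\ell\ge R$. Then $b=O(\log 2d)$ and $\ell=O(d\log 2m)$.

#### 4.2.2 Registers

We use the following result, Theorem 4.3 in the arXiv version of [Sherstov 13].

> There is a constant $\alpha\in(0,1)$ with this property. For every $r$, put $\ell=\lfloor\alpha r\rfloor$ and $M=2^{\ell+1}$. There are integers $0\le w_1,\dots,w_r<M$ and, for every integer $s$, a distribution on $\{x\in\{0,1\}^r: w\cdot x\equiv s \bmod M\}$, such that the expectation of each polynomial of degree at most $\ell$ is independent of $s$.

The next lemma is Sherstov's reduction to one variable, which uses the symmetrization of [Minsky, Papert 69]. We prove it in the form we need.

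**LEMMA 4.1** *There are a linear form $\lambda$ in $O(\ell)$ bits and distributions $\pi_s$ on $\{\lambda=s\}$, for all integers $|s|\le2^\ell$, such that the $\pi_s$-expectation of a monomial of degree $e\le\ell$ is a polynomial in $s$ of degree at most $e$.*

*Proof:* Take $r=\lceil\ell/\alpha\rceil$ and $\lambda(x,x')=w\cdot x-M\sum_{i=1}^r x'_i$. Draw $x$ from Sherstov's distribution for $s$. Since $|s|\le M/2$, the integer $T=(w\cdot x-s)/M$ lies in $[0,r]$. Draw $x'$ uniformly among the strings with $T$ ones.

Given $x$, a product of $i$ distinct bits of $x'$ has expectation $\binom Ti/\binom ri$. So a monomial of degree $e$ has a conditional expectation that is a polynomial of degree at most $e$ in $(x,s)$. Expand it in powers of $s$. The expectations of the coefficients do not depend on $s$. □

A *latch* is a pair of units, each of which copies the other. It is stable exactly when the two agree. A *cell* consists of two latches, and its value is the sum of their first units. A *register* has one cell for each variable of $\lambda$. Its value is $\delta\lambda$, evaluated at the cell values.

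The network has $n$ registers. Their values form the *data* $z\in\mathbb R^n$.

#### 4.2.3 Groups and stages

A *group* consists of $2b+1$ units. If $h$ of them are on, its *level* is $\sigma=2h-(2b+1)$. The group is *legal* if $\sigma=\pm1$. Its *offset* is $\rho/q$ times the number written in binary on its first $b$ units.

Every offset in $\rho\cdot\{0,1/q,\dots,1\}$ occurs at both legal levels, because the other $b+1$ units can make up the count. Any two legal states are joined through legal states by at most $2b+1$ single-unit changes. To do this, change the units where they differ, turning units on and off alternately.

Each group has a *field* $a$, an affine function of units outside it. Each unit of the group has net input
$$a+K(b-h'),$$
where $h'$ counts the other units of the group that are on. The constant $K$ exceeds $|a|$ for all groups and states. This rule has three consequences:

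- In an illegal group, every change brings the count closer to the legal range.
- A legal group stays legal, and every change reverses its level.
- A legal group is stable exactly when $\sigma=1$ and $a\ge0$, or $\sigma=-1$ and $a<0$.

The groups form a ring of $2c+2$ *stages*: a brake, $c$ ordinary stages, a second brake, and $c$ more ordinary stages. A brake is a single group, and an ordinary stage has $m$ groups. Let $H_j\in[0,m\rho]$ be the sum of the offsets in stage $j$.

Each ordinary stage $j$ has two registers of its own, with value $u_j\in\mathbb R^2$. For $g=1,\dots,m$ put $\theta_g=(g-1)/m$ and $\tau_g=(\cos\theta_g,\sin\theta_g)$. Group $g$ of stage $j$ has field
$$a_{j,g}=\Big\langle \tau_g,\ u_j-\sum_{l\ne g}\sigma_{j,l}\,\tau_l\Big\rangle+H_{j-1}.\tag{1}$$
The brakes share the remaining register, with value $v$. Their fields are
$$v+H\qquad\text{and}\qquad 1-v+H',\tag{2}$$
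where $H$ and $H'$ are the offset sums of the stages just before them.

Levels, offsets and register values are affine in the units, so this is a threshold network. A group unit reads at most two registers and two stages. Hence:

- The long ring has $O(d^2)$ units and fan-in $O(d)$.
- The wide ring has $O(d\log 2d)$ units.

**LEMMA 4.2** *Both networks are convergent.*

*Proof:* Each latch changes at most once, and each group makes finitely many changes while illegal. So in an infinite sequence of changes, eventually the data are fixed and only legal groups change.

One of $v$ and $1-v$ is positive, and offsets are nonnegative. Thus one brake has a positive field from then on, and it changes at most once more.

We claim that once stage $j-1$ has stopped changing, stage $j$ also stops. This is clear for a brake, whose field is then constant. For an ordinary stage, consider
$$\tfrac12\Big\|u_j-\sum_l\sigma_{j,l}\tau_l\Big\|_2^2-H_{j-1}\sum_l\sigma_{j,l}.$$
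Raising $\sigma_{j,g}$ from $-1$ to $1$ changes this quantity by $-2a_{j,g}\le0$. Lowering it changes the quantity by $2a_{j,g}<0$. So the vector of levels never repeats, which proves the claim. Going once around the ring, all stages stop. □

### 4.3 The lower bound - details

Let $E$ keep the stable states of either ring as strict local minima. Suppose, for a contradiction, that **$E$ has fewer than $2^{d+1}$ connections of order greater than $d$.**

#### 4.3.1 Definitions

A *configuration* $y$ is a state of all the groups in which every group is legal and at least one brake has level $1$. For fixed $y$, each field is an affine function of $z$. Its gradient is a unit vector with at most two nonzero coordinates.

We call $y$ *stable at $z$* if every group is stable for these fields. A *grid point* is a point of $\delta\mathbb Z^n\cap[-R,R]^n$. A *move* is a pair of configurations that differ in one unit.

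**LEMMA 4.3** *There are polynomials $E_y(z)$ of total degree at most $d$ such that $E_y(z)<E_{y'}(z)$ whenever $(y,y')$ is a move and $y$ is stable at the grid point $z$.*

*Proof:* We first use a random restriction in the manner of [Krause, Pudlák 97]. In each cell, independently choose one latch at random and set both its units to zero. A connection that meets more than $d$ cells survives with probability at most $2^{-(d+1)}$. There are fewer than $2^{d+1}$ such connections, so some choice kills them all. Fix this choice.

In each cell, give both units of the remaining latch a common value, one bit. All latches are now stable, and for fixed $y$ the energy has degree at most $d$ in these bits.

For a grid point $z$, draw the bits of register $i$ from $\pi_{z_i/\delta}$, independently for different registers. The expectation of a monomial factors over the registers. By Lemma 4.1, the expected energy is given by a polynomial $E_y(z)$ of total degree at most $d$.

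If $y$ is stable at $z$, every state drawn is stable in the ring. Changing $y$ to $y'$ then strictly increases its energy. Taking expectations gives the inequality. □

From now on the $E_y$ are polynomials on all of $\mathbb R^n$. For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. The *difference* of a move is $D=E_y-E_{y'}$. Put
$$\Delta=\max_{\text{moves}}\|D\|.$$

We write $A\lesssim B$ if $A\le(2m)^{Cd}B$ for an absolute constant $C$ **that does not depend on $C_0$**. This notation absorbs factors $2^{O(n+d)}$, polynomials in $d$, and $d$-th powers of polynomials in $m$. Our goal is to show that $0<\Delta\lesssim\delta\Delta$.

#### 4.3.2 Estimates for polynomials

The following estimates are standard. The grid argument is that of [Ehlich, Zeller 64].

**LEMMA 4.4** *Let $P$ have total degree at most $d$ in at most $n$ variables, and let $\Lambda\ge1$.*

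*(a) If all coordinates of $z$ and $z'$ lie in $[-\Lambda,\Lambda]$, then*
$$|P(z)|\le\Lambda^d\|P\|\qquad\text{and}\qquad |P(z)-P(z')|\le d\Lambda^d\|P\|\,\|z-z'\|_\infty.$$
*Translating each variable by at most $\Lambda$ multiplies $\|P\|$ by at most $(1+\Lambda)^d$.*

*(b) If $|P|\le\epsilon$ at all points with coordinates in $\{0,1/q,\dots,1\}$, then $\|P\|\lesssim\epsilon$.*

*Proof:* Part (a) holds monomial by monomial.

For (b), let $S$ be the maximum of $|P|$ on the unit cube. Markov's inequality says that a univariate polynomial of degree $d$, bounded by $S$ on $[0,1]$, has derivative bounded by $2d^2S$ there. Rounding each coordinate by at most $1/(2q)$ gives $S\le\epsilon+nd^2S/q$. So $S\le2\epsilon$.

Expand $P$ in the products $\prod_iT_{e_i}(2z_i-1)$ of Chebyshev polynomials, with $\sum_i e_i\le d$. There are at most $2^{n+d}$ products. By orthogonality, each coefficient has absolute value at most $2^dS$. The recurrence $T_{e+1}(t)=2tT_e(t)-T_{e-1}(t)$ gives $\|T_e(2z-1)\|\le7^e$. Hence $\|P\|\le 2^{n+d}14^dS$. □

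#### 4.3.3 Changes at zero field are almost free

**LEMMA 4.5** *Let $(y,y')$ be a move with difference $D$, and let $a(z)$ be the field of the group that changes. Then $D\ne0$, and*
$$|D(z)|\lesssim\delta\Delta\qquad\text{for all } z\in[-R,R]^n \text{ with } a(z)=0.$$

The other groups need not be stable at $z$, and $z$ need not be a grid point.

*Proof:* The field $a$ is the same in $y$ and $y'$. We first find a point $z^*$ with $a(z^*)=0$ at which, in both configurations, every other group has *margin* at least $3\rho$. The margin of a group is its level times its field.

For an ordinary stage that does not contain the moving group, take $u_j=\sum_l\sigma_{j,l}\tau_l$. By (1), its margins are at least $1-m\rho\ge3\rho$.

If the moving group is group $g$ of an ordinary stage $j$, take
$$u_j=\sum_{l\ne g}\sigma_{j,l}\tau_l-H_{j-1}\tau_g.$$
Then $a=0$. The margin of a group $l\ne g$ in this stage is
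$$1-\sigma_{j,l}\sigma_{j,g}\langle\tau_l,\tau_g\rangle+\sigma_{j,l}H_{j-1}\big(1-\langle\tau_l,\tau_g\rangle\big)\ \ge\ 1-\cos\frac1m-m\rho\ \ge\ \frac1{4m^2}\ \ge\ 3\rho.$$
In this case take $v=1/2$, $-1$ or $2$, according as the brakes have levels $(1,1)$, $(-1,1)$ or $(1,-1)$. By (2), their margins are at least $1/2$.

If the moving group is a brake, the other brake has level $1$, since both $y$ and $y'$ are configurations. Choose $v$ so that $a=0$. The two fields in (2) sum to at least $1$, so the other brake has margin at least $1$.

This defines $z^*$, and $\|z^*\|_\infty\le m+1$. If $\|z-z^*\|_\infty\le2\rho$, each field differs from its value at $z^*$ by at most $2\sqrt2\rho<3\rho$. So all groups except possibly the moving one are stable at such $z$.

Now let $a(z)=0$ and $\|z-z^*\|_\infty\le\rho$. Round $z\pm\delta\nabla a$ to nearest grid points $z^\pm$. Rounding changes $a$ by at most $\delta/\sqrt2$, so $a(z^+)>0>a(z^-)$. Also $\|z^\pm-z\|_\infty\le3\delta/2\le\rho$.

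Thus one of $y,y'$ is stable at $z^+$, and the other is stable at $z^-$. By Lemma 4.3, $D(z^+)$ and $D(z^-)$ have strictly opposite signs. In particular $D\ne0$, and Lemma 4.4(a) gives
$$|D(z)|\le\max_\pm|D(z)-D(z^\pm)|\lesssim\delta\Delta.\tag{3}$$

It remains to extend (3) along the hyperplane $a=0$. Write its points as $z^*+\rho\sum_{i=1}^{n-1}\xi_if_i$. The $f_i$ are the coordinate vectors of the registers not belonging to the moving stage, together with a unit vector perpendicular to $\tau_g$ in the plane of $u_j$ if the stage is ordinary.

Bound (3) holds for $\xi\in[0,1]^{n-1}$. By Lemma 4.4(b), $D$ has norm $\lesssim\delta\Delta$ as a polynomial in $\xi$. Points of the hyperplane in $[-R,R]^n$ have $|\xi_i|\le4R/\rho$, so Lemma 4.4(a) finishes the proof. □

#### 4.3.4 Passing a zero field along the ring

Call a move *basic* if it changes a brake, or if both brakes have level $1$ in both configurations. For a move in stage $j$, the *upstream groups* are the groups in the $c$ ordinary stages that most closely precede $j$. There are $cm=d+1$ of them.

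**LEMMA 4.6** *Let $(y,y')$ be a basic move with difference $D$, and let $a_0(z)$ be the field in $y$ of an upstream group. Then*
$$|D(z)|\lesssim\delta\Delta\qquad\text{for all } z\in[-R,R]^n \text{ with } a_0(z)=0.$$

*Proof:* Choose groups $G_0,G_1,\dots,G_p$ in consecutive stages, where $G_0$ is the upstream group and $G_p$ is the moving group. At most one of them is a brake. Also $p\le c+1$, so the stage after $G_p$ contains none of them.

Let $a_i(z)$ and $\eta_i$ be the field and the offset of $G_i$ in $y$. Define
$$\xi_i=\frac{\eta_{i-1}-a_i(z)}{\rho}\qquad(1\le i\le p).$$
If the offset of $G_{i-1}$ is changed to $\rho\xi_i$, the field of $G_i$ at $z$ becomes zero.

The stages of $G_0,\dots,G_p$ use disjoint registers. So we can extend $\xi_1,\dots,\xi_p$ to affine coordinates $\xi_1,\dots,\xi_{n-1}$ on the hyperplane $a_0=0$. For each ordinary $G_i$, add the component of its stage's vector $u_j$ perpendicular to its direction $\tau_g$. Then add the values of all registers not belonging to these stages. By (1) and (2), the cube $\xi\in[0,1]^{n-1}$ corresponds to points with $\|z\|_\infty\le m+1\le R$.

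Fix $\xi\in\{0,1/q,\dots,1\}^{n-1}$ and the corresponding $z$. We go from $y$ to $y'$ as follows.

1. For $i=0,\dots,p-1$, take $G_i$ through legal states to a state with its original level and offset $\rho\xi_{i+1}$.
2. Make the given change in $G_p$.
3. For $i=p-1,\dots,0$, return $G_i$ to its original state by reversing its steps.

Every step changes a group whose field at $z$ is zero. For $G_0$ in the first phase, this is the assumption $a_0(z)=0$. For the other groups in the first two phases, it follows from the choice of offsets. For the third phase, recall that the field of $G_i$ depends only on $z$, the offsets of the preceding stage, and the other levels in its own stage. When $G_i$ is restored, these are as they were when it was first changed.

Every step is also a move. If $G_p$ is a brake, the other brake has level $1$ throughout. Otherwise both brakes start at level $1$, and at most one of them is touched.

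There are at most $2p(2b+1)+1$ steps. Adding the bounds of Lemma 4.5 gives $|D(z)|\lesssim\delta\Delta$. By Lemma 4.4(b), $D$ has norm $\lesssim\delta\Delta$ as a polynomial in $\xi$. On $[-R,R]^n$ the coordinates $\xi_i$ are $O(R/\rho)$, so Lemma 4.4(a) finishes the proof. □

**LEMMA 4.7** *The difference of every move satisfies $\|D\|\lesssim\delta\Delta$.*

*Proof:* First let the move be basic. Lemma 4.6 bounds $D$ on $d+1$ hyperplanes.

*Long ring.* Here $\tau_1=(1,0)$. The hyperplanes fix $d+1$ different coordinates of $z$, at values in $[-\rho,0]$. Translate so that these values are zero. By Lemma 4.4(b), the restriction of the translated polynomial to each hyperplane has norm $\lesssim\delta\Delta$.

A monomial of degree at most $d$ omits one of the $d+1$ coordinates. It therefore appears, with the same coefficient, in one of the restrictions. Adding their norms and translating back gives $\|D\|\lesssim\delta\Delta$.

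*Wide ring.* The upstream groups form one stage. Write its data as $(t,s)$. The hyperplanes are
$$t\cos\theta_g+s\sin\theta_g=\beta_g\qquad(g=1,\dots,d+1),$$
with $|\beta_g|\le m$. Fix $s\in[5m^2,5m^2+1]$, and fix all coordinates other than $t$ and $s$ in $[0,1]$. As $t$ varies, we meet the hyperplanes at
$$t_g=\frac{\beta_g}{\cos\theta_g}-s\tan\theta_g.$$
We have $\cos\theta_g>1/2$ and $0\le\tan\theta_g<2$, and distinct tangents differ by at least $1/m$. Hence $|t_g|\le R$, and distinct $t_g$ differ by at least $5m-4m\ge1$.

Lagrange interpolation in $t$ now gives, for $t\in[0,1]$,
$$|D(t)|\le(d+1)(R+1)^d\max_g|D(t_g)|\lesssim\delta\Delta.$$
This bounds $D$ on a unit cube translated by $5m^2$ in one coordinate. Lemma 4.4 gives $\|D\|\lesssim\delta\Delta$.

Finally, let $(y,y')$ be a move that is not basic. It changes an ordinary group while one brake has level $-1$. Turn on the same unit of that brake in both configurations, obtaining $\bar y$ and $\bar y'$. The moves $(y,\bar y)$, $(\bar y,\bar y')$ and $(\bar y',y')$ are basic, and $D$ is the sum of their differences. □

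*Proof of Theorem 2.2:* Lemmas 4.5 and 4.7 give
$$0<\Delta\le(2m)^{Cd}\,\delta\,\Delta=(2m)^{(C-C_0)d}\Delta,$$
where $C$ does not depend on $C_0$. Choosing $C_0>C$ makes this a contradiction. So every symmetric network that keeps the stable states of either ring has at least $2^{d+1}$ connections of order at least $d+1$. Both rings are convergent by Lemma 4.2.

For (a), take the long ring with $d=\lfloor\gamma k\rfloor$. For small $\gamma$ it has fan-in at most $k$ and at most $k^2$ units. For (b), take the wide ring with $d=\lfloor\gamma k/\log k\rfloor$. For small $\gamma$ it has at most $k$ units.

In both cases, add isolated units with negative bias until there are $N$ units. They are zero in every stable state. Setting them to zero in an energy only deletes connections, so the bound still holds. □

## 5 Limits of the result

Hidden units must be excluded when arbitrary spurious states are allowed. With $\lceil\log_2(N+1)\rceil$ hidden units $h_j$, the quadratic energy $(\sum_ix_i-\sum_j2^jh_j)^2$ extends every pattern $x$ to a stable state.

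Two cases are not settled. For $k<N<k^2$, Theorems 2.1 and 2.2 leave a factor of $\log k$ between the upper and lower bounds on the order. Also, our registers use exponentially large ratios between weights, and we do not know the worst-case order for integer weights polynomial in $N$.
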